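# Sharp knot thresholds for efficient monotone B-spline estimation in the partly linear model

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 41A15

*Keywords:* Likelihood ratio test; Monotone B-splines; Partly linear model; Saturation; Semiparametric efficiency

## Abstract

We study the sieve maximum likelihood estimator of a partly linear model whose increasing component is fitted by $k$ B-splines with ordered coefficients. We assume normal errors, a bounded regular design, nonrandom quasi-uniform knots, spline order at least four, $k\to\infty$ and $k\log n/n\to0$. Let the nonparametric function be strictly increasing with Hölder smoothness $p>1$. Let the regression of the linear covariates on the nonparametric covariate have smoothness $q>1/2$, and put $\gamma=\min(p,4)+\min(q,1)$.

If $k/n^{1/(2\gamma)}\to\infty$, the estimator of the regression parameter is efficient and the likelihood ratio statistic is asymptotically chi-square. For every knot sequence with $\liminf k/n^{1/(2\gamma)}=0$, both conclusions fail at some fixed distribution in the class. For $q<1/2$, every admissible knot sequence has such a counterexample. The threshold thus never drops below $n^{1/10}$, and a cubic polynomial attains this value. The results widen the range of knots in Lu (2010) for smoothness index $r\le4$. They also show that the efficiency and likelihood ratio theorems of that paper fail as stated for $r\ge5$.

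## 1. Introduction

We examine how few knots a monotone spline may have if inference on the regression parameter of a partly linear model is to remain valid. The model is

$$Y=X^T\beta+\psi(Z)+\varepsilon, \tag{1}$$

where $X\in\mathbb R^d$, $Z\in[0,1]$, the function $\psi$ is increasing, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$. We write $(\beta_0,\psi_0)$ for the true parameter and $h(z)=E(X\mid Z=z)$.

Without a shape restriction, root-$n$ estimation of $\beta$ is well understood; see Chen [2], Robinson [12] and Speckman [15]. Donald and Newey [6] bounded the bias of a series estimator by the product of the approximation errors of $\psi_0$ and $h$. For $k$ splines of high enough order and functions of smoothness $p$ and $q$, the product is $O(k^{-p-q})$. An arbitrarily small power of $n$ therefore suffices for $k$ when either function is smooth enough.

Under monotonicity, Huang [7] proved efficiency of the isotonic estimator of $\beta$. Monotone regression splines were developed by Ramsay [11] and Meyer [10], among others. Lu [9] fitted (1) by B-splines with ordered coefficients, and Boente et al. [1] studied robust versions. Lu stated efficiency for $k\asymp n^\nu$ with $1/(2r+2)<\nu<1/(2r)$, together with a chi-square limit for the likelihood ratio. The assumptions are that $h$ is Lipschitz and that $\psi_0$ is strictly increasing with a Lipschitz $r$th derivative. The efficiency proof adds a small multiple of a spline to the fit, which may leave the sieve if two fitted coefficients are tied. Ties need not disappear when $\psi_0'$ has a zero, and strict monotonicity allows such zeros.

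It is known that ordered coefficients limit approximation. De Boor and Daniel [4] showed that splines with nonnegative coefficients may approximate a smooth nonnegative function only to second order. That result does not determine the bias of the estimator of $\beta$, which depends on how much orthogonality the constrained residuals retain. We know of no earlier determination of the number of knots that this estimator needs.

We show that, for $q>1/2$, the constraint replaces the exponent $p+q$ by

$$\gamma=\min(p,4)+\min(q,1). \tag{2}$$

In the worst case, derivatives of $\psi_0$ beyond the fourth and of $h$ beyond the first are of no use. The lower bounds hold at fixed, strictly increasing functions. The upper bound places no restriction on the zeros of $\psi_0'$. Its main ingredients are a pointwise error bound involving the local value of $\psi_0'''$ and a bound on the sum of the Lagrange multipliers. The idea of controlling a constrained spline in the supremum norm, one face of the cone at a time, appears in Lebair and Shen [8]. Smoothness above $1/2$ is also the sufficient condition in Söhl's [14] limit theorems for Hölder functionals of the Grenander estimator.

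Section 2 defines the estimator and records its optimality conditions. Section 3 states the asymptotic results, and Section 4 gives examples. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Method and optimality conditions

Fix an order $l\ge4$ and take knots

$$0=t_1=\dots=t_l<t_{l+1}<\dots<t_k<t_{k+1}=\dots=t_{k+l}=1,\qquad k=k_n .$$

Let $B_1,\dots,B_k$ be the corresponding B-splines and let

$$\mathcal M_n=\Big\{\sum_j\alpha_jB_j:\ \alpha_1\le\dots\le\alpha_k\Big\}.$$

For an independent sample of size $n$ from (1), write $\langle f,g\rangle$ for the sample mean of $fg$ and $\|f\|_n^2=\langle f,f\rangle$. As in [9], $\sigma$ is treated as known. The profile log-likelihood is

$$pl_n(\beta)=-\frac n{2\sigma^2}\min_{\psi\in\mathcal M_n}\|Y-X^T\beta-\psi\|_n^2 .$$

Let $\hat\psi_\beta$ attain the minimum, let $\hat\beta_n$ maximize $pl_n$, and put $\mathrm{lrt}_n=2pl_n(\hat\beta_n)-2pl_n(\beta_0)$.

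Write $\tilde\psi=\hat\psi_{\beta_0}=\sum_j\tilde\alpha_jB_j$ and define

$$\hat e=\psi_0(Z)+\varepsilon-\tilde\psi(Z),\qquad R_j=\langle\hat e,B_j\rangle,\qquad \lambda_j=\sum_{i>j}R_i .$$

Call $j$ a *tie* if $\tilde\alpha_j=\tilde\alpha_{j+1}$. The Kuhn–Tucker conditions are

$$\lambda_0=\lambda_k=0,\qquad \lambda_j\le0,\qquad \lambda_j=0\ \text{ unless $j$ is a tie}. \tag{3}$$

Summation by parts gives

$$\Big\langle\hat e,\sum_jg_jB_j\Big\rangle=\sum_{j=1}^{k-1}\lambda_j(g_{j+1}-g_j). \tag{4}$$

The bias of $\hat\beta_n$ is governed by $\langle\hat e,h\rangle$. Without the constraint this quantity vanishes when $h$ is linear. With the constraint, a linear $h$ gives all terms in (4) the same sign, so they cannot cancel.

## 3. Asymptotic results

Let $H^p$ be the space of functions on $[0,1]$ whose derivative of order $\lceil p\rceil-1$ is Hölder with exponent $p-\lceil p\rceil+1$. Its usual norm is written $\|\cdot\|_{(p)}$. Put $U=X-h(Z)$ and $V=E(UU^T)$. We use the following conditions.

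**(A1)** The order $l\ge4$ is fixed, the knots are nonrandom, and the ratio of the longest to the shortest knot interval is bounded. Also $k\to\infty$ and $k\log n/n\to0$.

**(A2)** $Z$ has a density bounded away from zero and infinity on $[0,1]$, $X$ is bounded, and $V$ is positive definite.

**(A3)** $\psi_0$ is strictly increasing and belongs to $H^p$, where $p>1$.

**(A4)** Each coordinate of $h$ belongs to $H^q$, where $q>0$.

**Remark 1.** The smoothness assumptions of [9] correspond to $p=r+1$ and $q=1$. That paper also restricts $\beta$ to a compact neighborhood of $\beta_0$ and requires $\max_j|\alpha_j|\le L_n$. If $\liminf L_n>\|\psi_0\|_\infty$, the bounds in the Appendix show that these restrictions are inactive with probability tending to one. Our results therefore apply to that version too.

The efficient information is $I(\beta_0)=V/\sigma^2$. The two conclusions of interest are

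$$\sqrt n(\hat\beta_n-\beta_0)\to_d N(0,I^{-1}(\beta_0)),\qquad \mathrm{lrt}_n\to_d\chi^2_d . \tag{5}$$

**Theorem 1 (Sufficient number of knots).** *Assume (A1)–(A4) with $q>1/2$, and define $\gamma$ by (2).*

*(a) The estimator satisfies*

$$\hat\beta_n-\beta_0=V^{-1}\langle U,\varepsilon\rangle+O_p(k^{-\gamma})+o_p(n^{-1/2}).$$

*(b) If $nk^{-2\gamma}\to0$, both limits in (5) hold.*

*(c) Let $u_i$ be the $i$th unit vector. For any nonzero steps $s_n=o_p(1)$,*

$$-\frac{pl_n(\hat\beta_n+s_nu_i+s_nu_j)-pl_n(\hat\beta_n+s_nu_i)-pl_n(\hat\beta_n+s_nu_j)+pl_n(\hat\beta_n)}{ns_n^2}\to_p I(\beta_0)_{ij}.$$

Part (c) needs neither the condition in (b) nor the lower bound on the step size imposed in [9]. The standard error can thus be estimated correctly even when the Wald interval is wrongly centered.

The lower bounds use the design

$$d=1,\quad Z\sim\mathrm{Uniform}[0,1],\quad X=h(Z)+U,\quad P(U=\pm1)=\tfrac12,\quad U\text{ independent of }Z. \tag{6}$$

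**Theorem 2 (Necessary number of knots).** *Fix $p>1$, $q>0$ and any knot sequence satisfying (A1). Suppose that either*

*(i) $q>1/2$ and $\limsup nk^{-2\gamma}=\infty$, or*

*(ii) $q<1/2$.*

*Then there are $\psi_0$ and $h$, not depending on $n$ and satisfying (A3) and (A4), such that under (6) and along a subsequence*

$$\sqrt n(\hat\beta_n-\beta_0)\to_p-\infty,\qquad \mathrm{lrt}_n\to_p\infty . \tag{7}$$

*If $q\ge1$, one can take $h(z)=z$.*

**Theorem 3 (The barrier $n^{1/10}$).** *Assume (A1) and (6), with $h(z)=z$ and $\psi_0(z)=(z-\frac12)^3$. If $l=4$, assume also that the distance from $\frac12$ to the knots is at least a positive constant times $1/k$.*

*If $k=O(n^{1/10})$, there are constants $0<c<C$ such that*

$$\hat\beta_n-\beta_0=\langle U,\varepsilon\rangle-D_nk^{-5},\qquad P(c\le D_n\le C)\to1 .$$

*Each limit in (5) holds if and only if $k/n^{1/10}\to\infty$. If $k=o(n^{1/10})$, then (7) holds along the whole sequence.*

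**Remark 2.** For $h(z)=z$, the unconstrained spline residuals are orthogonal to $h$. The argument of Lemma 5 then shows that the unconstrained estimator satisfies (5) for every knot sequence in (A1). The failure in Theorem 3 is caused entirely by the constraint.

## 4. Examples

### 4.1. A power of the sample size

Let $k\asymp n^\nu$, $p=r+1$, $q=1$ and $l\ge\max(4,r+2)$. The proofs in [9] take $l\ge r+2$. Theorems 1–3 give Table 1.

**Table 1.** Ranges of $\nu$ for the limits in (5).

| $r$ | Range in [9, Theorem 1] | Both limits hold | Both can fail |
|---|---|---|---|
| 1 | $(1/4,\,1/2)$ | $1/6<\nu<1$ | $0<\nu<1/6$ |
| 2 | $(1/6,\,1/4)$ | $1/8<\nu<1$ | $0<\nu<1/8$ |
| 3 | $(1/8,\,1/6)$ | $1/10<\nu<1$ | $0<\nu\le1/10$ |
| 4 | $(1/10,\,1/8)$ | $1/10<\nu<1$ | $0<\nu\le1/10$ |
| $\ge5$ | $(1/(2r+2),\,1/(2r))$ | $1/10<\nu<1$ | $0<\nu\le1/10$ |

The distribution in Theorem 3 satisfies the stated conditions of [9] for every $r$. For $r\ge5$ and every $\nu$ in the second column, the likelihood ratio test rejects the true value of $\beta$ with probability tending to one. The example relies on a zero of $\psi_0'$. The likelihood ratio proof in [9] treats $\psi_0^{-1}$ as Lipschitz, which excludes such zeros but does not follow from the stated conditions.

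### 4.2. Cubic splines with equally spaced knots

In this case the limit at the threshold is explicit, and it depends on the parity of $k$. Put

$$\kappa=\frac1\pi\int_0^\pi\frac{5040\,(2-2\cos x)}{2416+2382\cos x+240\cos2x+2\cos3x}\,dx\approx16.1 .$$

**Proposition 1.** *Assume (A1) and (6), with $h(z)=z$, $\psi_0(z)=(z-\frac12)^3$, $l=4$ and equally spaced knots.*

*(a) If $k$ is always odd, (5) holds however slowly $k$ grows.*

*(b) If $k$ is always even and $\sqrt n\,k^{-5}\to\tau\in(0,\infty)$, then*

$$\sqrt n(\hat\beta_n-\beta_0)\to_d N\Big(-\frac{3\tau}{4\kappa},\,\sigma^2\Big),$$

*and $\mathrm{lrt}_n$ converges to a noncentral $\chi_1^2$ law with noncentrality $\{3\tau/(4\kappa\sigma)\}^2$.*

## 5. Final remarks and future problems

Under (A1)–(A4) with $q>1/2$, the threshold for (5) is $n^{1/(2\gamma)}$. The lower bounds concern the ordered-coefficient estimator and are not minimax bounds for the model. The choice $k\asymp n^{1/3}$, used in the numerical work of [9], is valid throughout this range of smoothness because $\gamma>3/2$.

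We have not settled the case $q=1/2$. At the exact order $k\asymp n^{1/(2\gamma)}$, our results are limited to Theorem 3 and Proposition 1. It would also be of interest to find the threshold for the larger cone of all monotone splines, and for censored-data models that use ordered coefficients.

## Appendix

Put $\delta=1/k$, $\bar p=\min(p,4)$ and $\bar q=\min(q,1)$. Positive constants $c,C$ do not depend on $n$, and they depend on functions only through bounds on their Hölder norms. Define

$$x_j=\frac{t_{j+1}+\dots+t_{j+l-1}}{l-1},\qquad y_j=\frac{t_{j+2}+\dots+t_{j+l-1}}{l-2}.$$

Both sequences increase with gaps of exact order $\delta$, and $x_j\le y_j\le x_{j+1}$. We use the following standard facts [3,13].

**(B1)** $B_j\ge0$ has support $[t_j,t_{j+l}]$, $\sum B_j=1$ and $\sum x_jB_j(z)=z$. Also $k\int(\sum u_jB_j)^2\asymp\sum u_j^2$.

**(B2)** The $j$th B-spline coefficient $c_j(P)$ of a polynomial $P$ of degree less than $l$ satisfies $|c_j(P)|\le C\sup_{[t_j,t_{j+l}]}|P|$.

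**(B3)** The derivative of $\sum u_jB_j$ has coefficients $(u_{j+1}-u_j)/(x_{j+1}-x_j)$ in the B-spline basis of order $l-1$. In that basis, the $j$th coefficient of a linear function is its value at $y_j$. The $j$th coefficient of $(z-z_0)^2$ is

$$\frac{(l-2)^2(y_j-z_0)^2-\sum_{i=j+2}^{j+l-1}(t_i-z_0)^2}{(l-2)(l-3)}. \tag{A.1}$$

**(B4)** $B_j(z)B_{j+1}(z')\ge B_j(z')B_{j+1}(z)$ for $z<z'$. Consequently $\langle f,B_j\rangle/\langle1,B_j\rangle$ is nondecreasing in $j$ whenever $f$ is nondecreasing.

We also use the theorem of Demko et al. [5]. If a symmetric matrix has bandwidth less than $l$ and eigenvalues in $[c,C]$, the entries of its inverse are at most $C'\rho^{|i-j|}$ in absolute value. Here $C'$ and $\rho<1$ depend only on $l,c,C$.

Let $G=(k\langle B_i,B_j\rangle)_{ij}$. By Bernstein's inequality and (A1), the entries of the banded matrix $G-EG$ tend to zero uniformly in probability. By (B1), the eigenvalues of $G$ then lie in a fixed interval $[c,C]$ with probability tending to one. We work on this event. On it, $\langle1,B_j\rangle=\delta\sum_iG_{ij}\asymp\delta$.

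### A.1. Preliminary lemmas

In this subsection $\psi=\psi_0\in H^p$ need only be nondecreasing.

For $v\in\mathbb R^k$, let $\alpha(v)$ minimize $\frac12\alpha^TG\alpha-v^T\alpha$ over ordered vectors. A *block* of an ordered vector is a maximal run of indices with equal coefficients. The *length* of a block $b$ is $L_b=\delta\,\#b$.

**Lemma 1.** *Partition $\{1,\dots,k\}$ into runs $b$, numbered from left to right. Suppose that $u$ is constant on each run and*

$$\sum_{j\in b}(Gu-v)_j=0\quad\text{for every }b. \tag{A.2}$$

*Then, for $j\in b$,*

$$|u_j|\le C\sum_{b'}\rho^{|b-b'|}\max_{i\in b'}|v_i| ,$$

*where $C$ and $\rho<1$ do not depend on the partition.*

**Proof.** Let $H_{bb'}=\sum_{i\in b,j\in b'}G_{ij}$, and let $D$ be the diagonal matrix of row sums of $H$. Then $D_{bb}\asymp\#b$. The matrix $D^{-1/2}HD^{-1/2}$ is banded with eigenvalues in a fixed positive interval, so $|(H^{-1})_{bb'}|\le C\rho^{|b-b'|}$.

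An off-diagonal entry of $H$ contains at most $l^2$ nonzero terms. Hence $H-D$ is banded with bounded entries. Put $\bar v_b=\sum_{j\in b}v_j/D_{bb}$, so that $|\bar v_b|\le C\max_{j\in b}|v_j|$. The vector of values of $u$ is $H^{-1}D\bar v=\bar v-H^{-1}(H-D)\bar v$, and the bound follows. ∎

The map $\alpha(\cdot)$ is continuous. By the Kuhn–Tucker conditions, the vectors $v$ that give a prescribed partition into blocks form a convex set, on which $\alpha(v)$ solves (A.2). Along a segment, $\alpha(v)$ is therefore piecewise linear with finitely many pieces. On each piece its derivative solves (A.2) for the current blocks, with the direction of the segment in place of $v$. In particular,

$$\|\alpha(v)-\alpha(v')\|_\infty\le C\|v-v'\|_\infty . \tag{A.3}$$

Put $w_j=\delta^3|\psi'''(x_j)|$ if $\bar p>3$, and $w_j=0$ otherwise. Then $|w_{j+1}-w_j|\le C\delta^{\bar p}$.

**Lemma 2.** *Let $e_j=\delta^{\bar p}+w_j$. There are a vector $a$ and an ordered vector $a^\circ$ such that $\|\psi-\sum a_jB_j\|_\infty\le C\delta^{\bar p}$, $|a_j^\circ-a_j|\le Ce_j$, and*

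$$a_{j+1}-a_j=(x_{j+1}-x_j)\psi'(y_j)+O(e_j). \tag{A.4}$$

**Proof.** Let $T_j$ be the Taylor polynomial of $\psi$ at $x_j$ of degree $\lceil\bar p\rceil-1$, and put $a_j=c_j(T_j)$. By (B2), $|a_i-c_i(T_j)|\le C\delta^{\bar p}$ for $|i-j|\le l$. This gives the first bound.

Let $Q_j$ be the part of $T_j$ of degree at most two. For $m\ge1$ and $|z-x_j|\le Cm\delta$, we have $|\psi'-Q_j'|\le Cm^3e_j/\delta$. Also $a_i=c_i(Q_j)+O(e_j)$ for $i=j,j+1$. Now (B3) gives (A.4).

By (B1) and (B2), $|a_i-\psi(x_i)|\le C(\delta^2|Q_i''|+e_i)$. Since $\psi'\ge0$, for $i+m\le k$,

$$\psi(x_{i+m})-\psi(x_i)=\int_{x_i}^{x_{i+m}}|\psi'|\ge cm^2\delta^2|Q_i''|-Cm^4e_i .$$

For a large constant $m$ it follows that $a_i\le\psi(x_{i+m})+Ce_i$. Similarly $a_j\ge\psi(x_{j-m})-Ce_j$. Thus

$$a_i-Ce_i\le a_j+Ce_j$$

when $j-i\ge2m$. By (A.4), the same inequality holds for $0\le j-i<2m$ after enlarging $C$. Take $a_j^\circ=\max_{i\le j}(a_i-Ce_i)$. ∎

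From now on $v_j=k\langle\psi+\varepsilon,B_j\rangle$, so that $\tilde\alpha=\alpha(v)$ and $v-G\tilde\alpha=kR$. Put

$$N_j=\langle\varepsilon,B_j\rangle,\qquad \zeta=k\max_j|N_j|,\qquad \eta=\delta^{\bar p}+\zeta .$$

Given the $Z_i$, each $N_j$ is normal with variance at most $C\delta/n$. Hence $\zeta=O_p\{(k\log k/n)^{1/2}\}=o_p(1)$.

**Lemma 3.** *There is a constant $m\ge2l$ for which the following statements hold. A block is called long if it has at least $m$ indices.*

*(a) $|\tilde\alpha_j-a_j|\le C(\eta+w_j)$, and $|\tilde\psi-\psi|\le C(\eta+w_j)$ on the support of $B_j$.*

*(b) $w_j\le C\eta$ if $j$ lies in a long block of $\tilde\alpha$.*

*(c) $\delta\psi'(y_j)\le C(\eta+w_j)$ if $j$ is a tie.*

*(d) $\sum_{j\in\mathcal T}w_j\le Ck\eta$, where $\mathcal T$ is the union of the nonsingleton blocks of $\tilde\alpha$.*

*(e) $\langle|\tilde\psi-\psi|,1\rangle\le C\eta$.*

**Proof.** *Parts (a)–(c).* Put $v^\circ=Ga^\circ$. Then $\alpha(v^\circ)=a^\circ$ and $|v_j-v_j^\circ|\le C(\eta+w_j)$. If $\bar p\le3$, part (a) follows from (A.3) and part (b) is trivial.

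Let $\bar p>3$. Fix $\theta\in(0,1)$ with $\rho(1-\theta)^{-2}<1$, and put $W_j=K\eta+w_j$. We claim that, for each $M\ge1$, the constants $m$ and $K\ge1$ can be chosen with the following property. If an ordered vector $\alpha$ satisfies

$$|\alpha_j-a_j^\circ|\le MW_j\quad\text{for all }j, \tag{A.5}$$

then $w_j\le\theta W_j$ throughout its long blocks.

To prove the claim, take $K/m$ so large that $|W_i-W_j|\le\theta W_j$ for $|i-j|\le2m$. Let $j$ lie in a long block. The spline with coefficients $\alpha$ is constant on an interval of length at least $cm\delta$ lying within $Cm\delta$ of $x_j$. On that interval, $\psi$ is within $CMW_j$ of a constant, so the cubic $T_j$ is within $C(MW_j+m^4\eta)$ of a constant. Bounding its leading coefficient gives

$$w_j\le C(M/m^3+m/K)W_j ,$$

with $C$ independent of $M,m,K$. Choose $m$ and then $K$ large. This proves the claim.

Under (A.5), $W$ therefore changes by a factor of at most $(1-\theta)^{-1}$ within any block of $\alpha$, and also between neighboring indices. Hence

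$$W_i\le(1-\theta)^{-2|b-b'|-1}W_j\qquad(j\in b,\ i\in b').$$

Consider $\alpha^s=\alpha\{v^\circ+s(v-v^\circ)\}$ for $0\le s\le1$. As long as $\alpha^s$ satisfies (A.5), Lemma 1 gives $|d\alpha_j^s/ds|\le C_1W_j$, where $C_1$ does not depend on $M,m,K$. Take $M=2C_1$. Integration shows that (A.5) then holds with $M/2$ in place of $M$. By continuity, it holds up to $s=1$. This proves (a), and the claim gives (b). Part (c) follows from (a) and (A.4).

*Part (d).* We may assume $\bar p>3$. It suffices to sum over ties $j$ with $w_j\ge K'\eta$, for a large constant $K'$. For such a tie put

$$J_j=\{z\in[0,1]:|z-y_j|\le c_1\delta w_j/\eta\}.$$

We have $\delta^3|\psi'''(z)-\psi'''(x_j)|\le C\eta(1+|z-y_j|/\delta)$. For small $c_1$ and large $K'$, it follows that $w_j/2\le\delta^3|\psi'''|\le3w_j/2$ on $J_j$. Every tie $i$ with $y_i\in J_j$ then has $w_i\le2w_j$ and, by (c), $0\le\psi'(y_i)\le Cw_j/\delta$.

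Suppose there are $N\ge3$ such ties. The second divided difference of $\psi'$ at the first, middle and last of the points $y_i$ is at most $Cw_j/(N^2\delta^3)$ in absolute value. By the mean value theorem it is also at least $w_j/(4\delta^3)$ in absolute value. Hence $N\le C$, and these ties contribute at most $Cw_j$ to the sum.

Because $\bar p\le4$, we have $\delta w_j/\eta\le C\delta^{4-\bar p}\le C$. Thus $|J_j|\ge c\delta w_j/\eta$, and the contribution is at most $Ck\eta|J_j|$. Choose a subfamily of the intervals $J_j$ that has the same union and covers no point more than twice. Summing over it proves (d).

*Part (e).* We have $G(\tilde\alpha-a)=(v-Ga)-kR$ and $\|v-Ga\|_\infty\le C\eta$. By (3), $R_j=0$ outside $\mathcal T$. By (a), $k|R_j|\le C(\eta+w_j)$. Since $G^{-1}$ is bounded on $\ell_1$, part (d) gives $\sum_j|\tilde\alpha_j-a_j|\le Ck\eta$. This proves (e). ∎

Let $\omega(x)=\{x(1+\log(1/x))\}^{1/2}$, an increasing function on $(0,1]$. For a nonempty index set $\mathcal J$, let $L(\mathcal J)$ be the largest length of a block of $\tilde\alpha$ that meets $\mathcal J$. Let $L$ be the largest length of any block.

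**Lemma 4.** *Let $g\in H^s$ with $1/2<s\le1$. There is a random variable $\Xi=O_p(1)$, not depending on $\psi$, such that*

$$\delta\sum_{j\in\mathcal J}|\lambda_j|\le C\big\{\delta^{\bar p+1}+\Xi n^{-1/2}\omega(L(\mathcal J))\big\} \tag{A.6}$$

*for every nonempty $\mathcal J$, and*

$$|\langle\hat e,g\rangle|\le C\Big\{\delta^{\bar p+s}+\Xi n^{-1/2}\sup_{0<x\le L}x^{s-1}\omega(x)\Big\}. \tag{A.7}$$

The supremum in (A.7) is bounded, and it tends to zero as $L\to0$.

**Proof.** *Noise terms.* For a run $I$ with first index $i$ and $x=\delta\,\#I$, put

$$N(I)=\sum_{j\in I}N_j,\qquad N_g(I)=\sum_{j\in I}\{g(x_j)-g(x_i)\}N_j .$$

Given the $Z_i$, these are centered normal variables with variances at most $Cx/n$ and $Cx^{1+2s}/n$. There are at most $1/x$ dyadic runs of length $x$. A union bound over these runs gives

$$|N(I)|\le\Xi n^{-1/2}\omega(x),\qquad |N_g(I)|\le\Xi n^{-1/2}x^s\omega(x) \tag{A.8}$$

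with $\Xi=O_p(1)$. Every run is a disjoint union of dyadic runs, with at most two of each length, and $\sum_{i\ge0}\omega(2^{-i}x)\le C\omega(x)$. After multiplying $\Xi$ by a constant, (A.8) therefore holds for all runs. In particular, $\delta\zeta\le\Xi n^{-1/2}\omega(\delta)$.

Let $g^*=\sum g(x_j)B_j$, so that $\|g-g^*\|_\infty\le C\delta^s$. Enlarging $\Xi$, we may also assume $|\langle\varepsilon,g-g^*\rangle|\le\Xi n^{-1/2}\delta^s$.

*Long blocks.* Put $F_j=\langle\psi-\tilde\psi,B_j\rangle=R_j-N_j$. On a long block $b$, Lemma 3(a,b) gives $|F_j|+|R_j|\le C\delta\eta$. Remove $l-1$ indices from each end of $b$, leaving $\{i,\dots,i'\}$. Since $\lambda$ vanishes at block boundaries, $|\lambda_{i-1}|+|\lambda_{i'}|\le C\delta\eta$.

The fit $\tilde\psi$ equals one constant on the supports of $B_i,\dots,B_{i'}$. By (B4), there is $j_0\in\{i-1,\dots,i'\}$ such that $F_j\le0$ for $i\le j\le j_0$ and $F_j\ge0$ for $j_0<j\le i'$. Therefore

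$$\sum_{j=i}^{i'}|F_j|\le2\lambda_{j_0}-\lambda_{i-1}-\lambda_{i'}+2\Xi n^{-1/2}\omega(L_b).$$

Since $\lambda_{j_0}\le0$, we obtain

$$\sum_{j\in b}|F_j|\le C\{\delta\eta+\Xi n^{-1/2}\omega(L_b)\}. \tag{A.9}$$

By (A.8), the same bound holds for each $|\lambda_j|$ with $j\in b$. In a block that is not long, $|\lambda_j|\le C\delta(\eta+w_j)$, and $\lambda_j=0$ outside $\mathcal T$. Summing and using Lemma 3(d) proves (A.6).

*The inner product.* By Lemma 3(e), $|\langle\hat e,g-g^*\rangle|\le C\delta^s\eta+\Xi n^{-1/2}\delta^s$. The $R_j$ sum to zero over each block, so

$$\langle\hat e,g^*\rangle=\sum_b\sum_{j\in b}\{g(x_j)-g(x_{\min b})\}R_j .$$

By Lemma 3(a,d), the blocks that are not long contribute at most $C\delta^s\eta$ in total. By (A.8) and (A.9), a long block contributes at most

$$CL_b^s\{\delta\eta+\Xi n^{-1/2}\omega(L_b)\}\le CL_b\{\delta^s\eta+\Xi n^{-1/2}L_b^{s-1}\omega(L_b)\}.$$

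Finally, $\sum_bL_b=1$, $\delta\le L$ and $\delta^s\zeta\le\Xi n^{-1/2}\delta^{s-1}\omega(\delta)$. This proves (A.7). ∎

### A.2. Proof of Theorem 1 (sufficient number of knots)

The gradient of $pl_n$ is $nS(\beta)/\sigma^2$, where $S(\beta)=\langle X,Y-X^T\beta-\hat\psi_\beta\rangle$. Put $S_n=S(\beta_0)$.

**Lemma 5.** *Assume (A1)–(A4). Then $L=o_p(1)$ and $\hat\beta_n\to_p\beta_0$. Uniformly over $\beta,\beta'$ in any shrinking ball about $\beta_0$,*

$$S(\beta')-S(\beta)=-\{V+o_p(1)\}(\beta'-\beta). \tag{A.10}$$

*Moreover,*

$$\hat\beta_n-\beta_0=\{V^{-1}+o_p(1)\}S_n,\qquad \mathrm{lrt}_n=\frac n{\sigma^2}S_n^T\{V^{-1}+o_p(1)\}S_n, \tag{A.11}$$

*and*

$$S_n=\langle U,\varepsilon\rangle+\langle\hat e,h\rangle+o_p(n^{-1/2}). \tag{A.12}$$

**Proof.** By Lemma 3(a) and (A.3), $\|\hat\psi_\beta-\psi_0\|_\infty\le o_p(1)+C|\beta-\beta_0|$. A block of length $x\ge2l\delta$ makes the fit constant on an interval of length at least $cx$. Since $\psi_0$ is continuous and strictly increasing, the largest block length is $o_p(1)$, uniformly over the shrinking ball.

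For a partition $\mathcal B$, let $\Pi_{\mathcal B}$ be the empirical projection onto splines whose coefficients are constant on its blocks. Let $\Pi$ be the projection onto all splines. Along a segment in $\beta$, the function $S$ is piecewise linear, with slope matrices $-V_{\mathcal B}$, where

$$V_{\mathcal B}=\langle X-\Pi_{\mathcal B}X,(X-\Pi_{\mathcal B}X)^T\rangle .$$

Coordinatewise,

$$\|\Pi_{\mathcal B}U\|_n\le\|\Pi U\|_n=O_p\{(k/n)^{1/2}\},\qquad \|h-\Pi_{\mathcal B}h\|_n\le C\max_bL_b^{\bar q}.$$

These bounds prove (A.10).

For every partition, $V_{\mathcal B}$ dominates the matrix for the partition into singletons, which is $V+o_p(1)$. Hence $|\hat\beta_n-\beta_0|\le C|S_n|$ with probability tending to one. Also $S_n=\langle X,\varepsilon\rangle+\langle X,\psi_0-\tilde\psi\rangle=o_p(1)$. Consistency follows. Applying (A.10) and integrating it gives (A.11).

Finally, $S_n=\langle U,\varepsilon\rangle+\langle\hat e,h\rangle+\langle U,\psi_0-\tilde\psi\rangle$. Given all $(Z_i,\varepsilon_i)$, the fit $\tilde\psi$ is fixed, while the $U_i$ are independent, bounded and centered. The last term is therefore $o_p(n^{-1/2})$. ∎

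Apply (A.7) to each coordinate of $h$, with $s=\bar q$. Since $L=o_p(1)$,

$$|\langle\hat e,h\rangle|\le Ck^{-\gamma}+o_p(n^{-1/2}). \tag{A.13}$$

Parts (a) and (b) follow from (A.11)–(A.13) and the central limit theorem. The numerator in (c) equals

$$\frac n{\sigma^2}\int_0^{s_n}u_i^T\{S(\hat\beta_n+xu_i+s_nu_j)-S(\hat\beta_n+xu_i)\}\,dx ,$$

so (A.10) proves (c). ∎

### A.3. Proof of Theorem 2 (necessary number of knots)

For any vector $a'$ we have $\tilde\alpha-a'=G^{-1}(v-Ga'-kR)$, and $R_i=\lambda_{i-1}-\lambda_i$. Since $\tilde\alpha$ is ordered,

$$a_j'-a_{j+1}'\le C\sum_i\rho^{|i-j|}\{|(v-Ga')_i|+k|\lambda_i|\}. \tag{A.14}$$

In case (ii), if $\limsup\sqrt n\,\delta^{\bar p+3/4}=\infty$, the conclusion follows from case (i) with $q=3/4$. In case (ii) we may thus assume $\delta^{\bar p+1}=o(n^{-1/2})$.

**Lemma 6.** *Under these assumptions, let $J\subset[0,1]$ be a nondegenerate closed interval, let $\theta>0$ and $\Lambda>1$, and let $h_0$ be Lipschitz. If $q<1$, there are $n\ge\Lambda$ and functions $\varphi,g$ with the following properties.*

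1. *$\varphi$ is smooth and nondecreasing, $\|\varphi\|_{(p)}\le\theta$, and $\varphi'$ vanishes off $J$ and is positive almost everywhere on $J$.*
2. *$g$ is Lipschitz and $\|g\|_{(q)}\le\theta$.*
3. *For every nondecreasing $\psi$ with $\|\psi\|_{(p)}\le1$ and $\psi'=\varphi'$ on $J$,*
$$P_\psi\{\sqrt n\langle\hat e,h_0+g\rangle<-\Lambda\}\ge1-1/\Lambda .$$

*If $q\ge1$, there are $n\ge\Lambda$ and $\varphi$ satisfying properties 1 and 3, with the function $z$ in place of $h_0+g$.*

**Proof.** All probability bounds below are uniform over the stated functions $\psi$. Constants may depend on $J$ and $\theta$. By (A.7),

$$|\langle\hat e,h_0\rangle|\le C_{h_0}(\delta^{\bar p+1}+\Xi n^{-1/2}). \tag{A.15}$$

Let $J'$ and $J''$ be the middle half and the middle quarter of $J$. Fix a smooth $\chi\ge0$ that is positive exactly on the interior of $J$ and equals one on $J'$. For a scale $\ell$ with $C\delta\le\ell\le|J|/100$, choose a set $\mathcal Z$ of at least $c/\ell$ points $y_j\in J''$ with mutual distances at least $5\ell$. Define $\varphi(0)=0$ and

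$$\varphi'(z)=\theta_1\ell^{p-1}\chi(z)\Big\{1-\sum_{z_0\in\mathcal Z}\Phi\Big(\frac{z-z_0}\ell\Big)\Big\}.$$

The smooth bump $\Phi$, supported in $[-1,1]$, is specified below. A small $\theta_1>0$, independent of $\ell$ and $n$, ensures $\|\varphi\|_{(p)}\le\theta$.

Let $\Gamma(x)=x$ for $|x|\le1$ and $\Gamma(x)=0$ for $|x|\ge2$, with linear interpolation in between. For $q<1$ and a scale $\ell'\le\ell$, put $g=\sum g_jB_j$, where

$$g_j=\frac\theta3(\ell')^q\sum_{z_0\in\mathcal Z}\Gamma\Big(\frac{x_j-z_0}{\ell'}\Big).$$

Then $|g|\le\theta(\ell')^q/3$ and, by (B3), $|g'|\le\theta(\ell')^{q-1}/3$. Hence $\|g\|_{(q)}\le\theta$.

*Case (i).* Work along a subsequence on which $\sqrt n\,\delta^\gamma\to\infty$. Since $q>1/2$, we have $\zeta=o_p(\delta^{\bar p})$ there. Take $\Phi(x)=1-x^2$ for $|x|\le1/2$, with $0\le\Phi\le3/4$ elsewhere. For a large constant $M$, put

$$\ell'=M\delta,\qquad \ell=\begin{cases}M\delta,&p<4,\\ |J|/100,&p\ge4,\end{cases}\qquad A=\theta_1\ell^{p-3}\delta^3 .$$

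For large $n$ we have $\delta^3|\psi'''|\le CA$ and $\delta^4|\psi''''|\le CA/M$ on $J'$, with $C$ independent of $M$.

For $x_j\in J'$, let $a_j'$ be the $j$th coefficient of the cubic Taylor polynomial of $\psi$ at $x_j$. Put $a_j'=0$ otherwise. Then $|(v-Ga')_i|\le CA/M+\zeta$ if $x_i\in J'$ is at least $C\delta$ from the ends of $J'$. For all other $i$ the bound $C+\zeta$ holds.

Within $\ell/2$ of $z_0=y_j\in\mathcal Z$, we have $\psi'(z)=A\delta^{-3}(z-z_0)^2$. By (A.1), $a_j'-a_{j+1}'\ge cA$, with $c$ independent of $M$. For large $M$, (A.14) now gives

$$\sum_i\rho^{|i-j|}|\lambda_i|\ge c\delta A$$

for all these $j$, with probability tending to one. Indices with $y_i\notin J'$ contribute an exponentially small amount, because $|\lambda_i|\le\|\hat e\|_n\le1+\|\varepsilon\|_n$. Summing over $\mathcal Z$ yields

$$\sum_{i:\,y_i\in J'}|\lambda_i|\ge c\delta A/\ell\ge c_M\delta^{\bar p}. \tag{A.16}$$

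If $q\ge1$, then (3), (4) and (B1) give $\langle\hat e,z\rangle\le-c_M\delta^{\bar p+1}$, which suffices.

Let $q<1$. If $y_j\in J'$ is at least $M\delta/2$ from $\mathcal Z$, then $\delta\psi'(y_j)\ge AM^2/4$. By Lemma 3(c), a tie there would require $AM^2\le C(\eta+A)$. For $p<4$ we have $AM^2=\theta_1M^{p-1}\delta^p$, and for $p\ge4$ we have $A/\delta^4\to\infty$. For large $M$ there are thus no such ties, with probability tending to one.

Every tie with $y_j\in J'$ then has $g_{j+1}-g_j\ge c_M\delta^q$. For $y_j\notin J'$ we have $g_{j+1}=g_j$. By (4) and (A.16), $\langle\hat e,g\rangle\le-c_M\delta^{\bar p+q}$. This dominates (A.15), and property 3 follows for large $n$.

*Case (ii).* Take $\ell'=\ell$, small and independent of $n$. Let $\Phi=(1-1/n)\Phi_0$, where $\Phi_0$ is smooth with values in $[0,1]$, equals one on $[-1/4,1/4]$ and vanishes off $[-1/2,1/2]$.

If $g_{j+1}<g_j$, then $\psi'=\theta_1\ell^{p-1}$ within $\ell/4$ of $x_j$, for large $n$. Since $\|\tilde\psi-\psi\|_\infty=o_p(1)$, the blocks containing such indices have largest length $o_p(1)$. By (A.6), these indices contribute $o_p(n^{-1/2})$ to (4). All other terms in (4) are nonpositive.

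For $z_0\in\mathcal Z$, let $I=\{i,\dots,i'\}$ index the B-splines supported within $\ell/4$ of $z_0$. Put $\xi_j=x_j-\bar x$, where $\bar x$ is chosen so that $\sum_{j\in I}\xi_j\langle1,B_j\rangle=0$. On these supports, $\psi$ is within $C/n$ of a constant and $\tilde\psi$ is nondecreasing. By (B4) and Chebyshev's sum inequality,

$$\sum_{j\in I}\xi_jR_j\le\Delta(z_0)+C/n,\qquad \Delta(z_0)=\sum_{j\in I}\xi_jN_j .$$

Summation by parts writes the left side as

$$\xi_i\lambda_{i-1}-\xi_{i'}\lambda_{i'}+\sum_{j=i}^{i'-1}\lambda_j(x_{j+1}-x_j).$$

The first two terms are nonnegative, and the last sum is nonpositive. That sum is therefore at most $\min\{\Delta(z_0),0\}+C/n$. Consequently

$$\langle\hat e,g\rangle\le\frac\theta3\ell^{q-1}\sum_{z_0\in\mathcal Z}\min\{\Delta(z_0),0\}+o_p(n^{-1/2}).$$

Given the $Z_i$, the variables $\Delta(z_0)$ are independent centered normals with variances at least $c\ell^3/n$. By Chebyshev's inequality, with probability at least $1-C\ell$, a tenth or more of them lie below minus one standard deviation. On that event,

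$$\sqrt n\langle\hat e,g\rangle\le-c\ell^{q-1/2}+o_p(1).$$

The bound (A.15) is $O_p(n^{-1/2})$ uniformly in $\ell$. Since $q<1/2$, property 3 follows by taking $\ell$ small and then $n$ large. ∎

To prove the theorem, put $n_0=1$ and apply Lemma 6 for $m=1,2,\dots$, with

$$J=[2^{-m},2^{1-m}],\qquad \theta=2^{-m}/n_{m-1},\qquad \Lambda=m+n_{m-1},\qquad h_0=\sum_{i<m}g_i .$$

This produces $n_m$, $\varphi_m$ and $g_m$, where we set $g_m=0$ if $q\ge1$. The function $\psi_0=\sum_m\varphi_m$ is strictly increasing and satisfies $\|\psi_0\|_{(p)}\le1$. Its derivative equals $\varphi_m'$ on the $m$th interval.

Take $h(z)=z$ if $q\ge1$, and $h=\sum_mg_m\in H^q$ otherwise. At sample size $n_m$, the functions $g_i$ with $i>m$ contribute at most $\|\hat e\|_{n_m}/n_m=O_p(1/n_m)$ to $\langle\hat e,h\rangle$. Thus $\sqrt{n_m}\langle\hat e,h\rangle\to_p-\infty$, and Lemma 5 gives (7). ∎

### A.4. Proof of Theorem 3 (the barrier $n^{1/10}$)

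Let $a$ be the exact coefficient vector of $\psi_0$. We first show that $a_j-a_{j+1}\ge c\delta^3$ for some $j$. This is the obstruction found by de Boor and Daniel [4], in the form needed here.

Put $s_i=t_i-\frac12$ and $P_j=\sum_{i=j+2}^{j+l-1}s_i$. Choose $j$ with $P_j\le0<P_{j+1}$. Then $s_{j+2}\le0<s_{j+l}$ and

$$|P_j|+|P_{j+1}|=|s_{j+2}|+|s_{j+l}| .$$

Hence $|P_j|\le|s_{j+2}|$ or $|P_{j+1}|\le|s_{j+l}|$. At one of the indices $j$ and $j+1$, the numerator of (A.1) with $z_0=\frac12$ is therefore at most $-\sum_{i=j+3}^{j+l-1}s_i^2$.

If $l\ge5$ and $k$ is large, this sum involves two distinct interior knots and is at least $c\delta^2$. If $l=4$, the same bound holds by assumption. The claim follows from (B3).

Suppose $k=O(n^{1/10})$. Then $\|v-Ga\|_\infty=\zeta=o_p(\delta^3)$, and (A.14) gives $\sum_i|\lambda_i|\ge c\delta^4$ with probability tending to one. By (4) and (A.13),

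$$P(-C\delta^5\le\langle\hat e,z\rangle\le-c\delta^5)\to1 .$$

Since $V=1$, Lemma 5 gives the stated expansion. It also gives (7) when $k=o(n^{1/10})$.

If $k/n^{1/10}\to\infty$, Theorem 1 gives (5). Otherwise, pass to a subsequence on which $k=O(n^{1/10})$, and condition on all $(Z_i,\varepsilon_i)$. By Lindeberg's theorem, the conditional law of $\sqrt n\langle U,\varepsilon\rangle$ converges in probability to $N(0,\sigma^2)$. The quantity $\sqrt n\langle\hat e,z\rangle$ is conditionally fixed, and it is at most a negative constant with probability tending to one. By (A.11) and (A.12), along this subsequence,

$$\limsup P(\hat\beta_n\ge\beta_0)<\tfrac12,\qquad \limsup P(\mathrm{lrt}_n\le x)<P(\chi_1^2\le x)\quad(x>0).$$

Thus both limits in (5) fail. ∎

### A.5. Proof of Proposition 1 (cubic splines)

There are $k-3$ knot intervals. By (A.1), the coefficients of $\psi_0$ satisfy

$$a_{j+1}-a_j=3(x_{j+1}-x_j)(t_{j+2}-\tfrac12)(t_{j+3}-\tfrac12).$$

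(a) If $k$ is odd, then $\frac12$ is a knot and $a$ is ordered. By (A.3), $\|\tilde\alpha-a\|_\infty\le C\zeta$. Parts (a), (b), (d) and (e) of Lemma 3 therefore hold with $\eta=\zeta$ and $w_j=0$. These are the only parts used in Lemma 4, so (A.7) holds without the term $\delta^{\bar p+s}$. Hence $\langle\hat e,z\rangle=o_p(n^{-1/2})$, and Lemma 5 gives (5).

(b) If $k$ is even, the central increment, at index $j_0$, is $-\{3/4+o(1)\}\delta^3$. Every other increment is at least $\{9/4+o(1)\}\delta^3$. Also $\|G^{-1}v-a\|_\infty=o_p(\delta^3)$.

Around index $j_0$, the entries of $G$ converge in probability to those of the Toeplitz matrix with successive diagonals $(2416,1191,120,1)/5040$. The function $1/x$ is uniformly approximable by polynomials on $[c,C]$, so the entries of the inverses converge as well.

Let $d_j$ be the vector with $d_j^T\alpha=\alpha_{j+1}-\alpha_j$. For fixed $j-j_0$, the quantity $d_j^TG^{-1}d_{j_0}$ converges to the corresponding Fourier coefficient of the nonnegative integrand defining $\kappa$. Together with exponential decay, this gives

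$$d_{j_0}^TG^{-1}d_{j_0}=\kappa+o_p(1),\qquad \max_j|d_j^TG^{-1}d_{j_0}|\le\kappa+o_p(1).$$

Put $\alpha=G^{-1}(v+\mu d_{j_0})$, with $\mu$ chosen so that $d_{j_0}^T\alpha=0$. Then $\mu=\{3/(4\kappa)+o_p(1)\}\delta^3$, and all other increments of $\alpha$ are at least $\{3/2+o_p(1)\}\delta^3$. With probability tending to one, $\alpha$ is thus ordered and satisfies (3), with $\lambda_{j_0}=-\mu\delta$ as its only nonzero multiplier. Hence $\alpha=\tilde\alpha$, and (4) gives

$$\langle\hat e,z\rangle=-\{3/(4\kappa)+o_p(1)\}k^{-5}.$$

Lemma 5 completes the proof. ∎

## References

[1] G. Boente, D. Rodriguez, P. Vena, Robust estimators in a generalized partly linear regression model under monotony constraints, arXiv:1802.07998, 2018.

[2] H. Chen, Convergence rates for parametric components in a partly linear model, Ann. Statist. 16 (1988) 136–146.

[3] C. de Boor, A Practical Guide to Splines, revised ed., Springer, New York, 2001.

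[4] C. de Boor, J.W. Daniel, Splines with nonnegative B-spline coefficients, Math. Comp. 28 (1974) 565–568.

[5] S. Demko, W.F. Moss, P.W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491–499.

[6] S.G. Donald, W.K. Newey, Series estimation of semilinear models, J. Multivariate Anal. 50 (1994) 30–40.

[7] J. Huang, A note on estimating a partly linear model under monotonicity constraints, J. Statist. Plann. Inference 107 (2002) 343–351.

[8] T.M. Lebair, J. Shen, Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation, arXiv:1510.05314, 2015.

[9] M. Lu, Spline-based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints, J. Multivariate Anal. 101 (2010) 2528–2542.

[10] M.C. Meyer, Inference using shape-restricted regression splines, Ann. Appl. Stat. 2 (2008) 1013–1033.

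[11] J.O. Ramsay, Monotone regression splines in action, Statist. Sci. 3 (1988) 425–441.

[12] P.M. Robinson, Root-N-consistent semiparametric regression, Econometrica 56 (1988) 931–954.

[13] L.L. Schumaker, Spline Functions: Basic Theory, Wiley, New York, 1981.

[14] J. Söhl, Uniform central limit theorems for the Grenander estimator, Electron. J. Stat. 9 (2015) 1404–1423.

[15] P. Speckman, Kernel smoothing in partial linear models, J. R. Stat. Soc. Ser. B 50 (1988) 413–436.
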